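# Minimax rates for the eigenvalues of low rank plus sparse Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-det loss of Bernardi and Farnè (2022) was designed to estimate the spectrum of a low rank plus sparse covariance matrix more accurately than the Frobenius loss. We determine how much any method can gain in rate. The data are $n$ Gaussian vectors in dimension $p$. The residual covariance is well conditioned and has at most $d$ off-diagonal non-zeros per row, with no lower bound on their size. We assume $3\le d\le p^{\delta}$ for some $\delta<1/2$, and $n\ge d^2\ln p$.

We prove that the spectrum cannot be estimated faster than $\sqrt{pd\ln p/n}$ in Euclidean distance, and that neither extreme residual eigenvalue can be estimated faster than $d\sqrt{\ln p/n}$. These are the rates for the whole sparse matrix in Frobenius and spectral norm. Both bounds hold when the low rank component is known or absent. For a fixed number of delocalized and sufficiently strong factors, we then obtain the minimax rates for the latent, residual and overall spectra. The unshrunk Frobenius loss estimator attains all of them.

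## 1 Introduction

### 1.1 Motivation

Many uses of a covariance matrix, such as measuring explained variance or conditioning, depend only on its eigenvalues. A spectrum has $p$ coordinates and does not involve the eigenvectors, so one may hope to estimate it better than the matrix. Without structural assumptions this is indeed possible. El Karoui (2008) recovers the spectral distribution when $p$ is proportional to $n$, and Kong and Valiant (2017) do so in some regimes with $n=o(p)$. In both cases the matrix cannot be estimated consistently. Fanizza et al. (2026) study the corresponding comparison for quantum states.

Under sparsity, the optimal rates are known for the matrix. With $d$ non-zeros per row, thresholding (Bickel and Levina, 2008) has error $\sqrt{pd\ln p/n}$ in Frobenius norm and $d\sqrt{\ln p/n}$ in spectral norm. Cai and Zhou (2012) prove matching lower bounds. The upper bounds pass to the eigenvalues by the Hoffman–Wielandt and Weyl inequalities. The lower bounds do not, because distant matrices can have equal spectra.

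Some functionals of a sparse covariance matrix are in fact easier than the matrix, as Fan et al. (2015) show for the sum of squared correlations. For the largest eigenvalue, their construction and the sparse spikes of Berthet and Rigollet (2013) give a lower bound of order $\sqrt{d\ln p/n}$. This leaves a gap of $\sqrt d$.

### 1.2 Approach

We study the question for $\Sigma^*=L^*+S^*$, where $L^*$ has low rank and $S^*$ is sparse, as in Fan et al. (2013). Given the sample covariance matrix $\Sigma_n$, a common strategy is to solve

$$\min_{L,S}\ \mathcal L(L+S-\Sigma_n)+\psi\|L\|_*+\rho\|S\|_1 \tag{1}$$

over symmetric matrices. Luo (2011) takes $\mathcal L(\Delta)=\frac12\|\Delta\|_F^2$. Farnè and Montanari (2020) add a step that undoes the shrinkage of the latent eigenvalues, and call the result UNALCE.

Bernardi and Farnè (2022) take $\mathcal L(\Delta)=\frac12\ln\det(I_p+\Delta\Delta')$, with the aim of bringing the estimated spectrum closer to the true one. Their simulations report the Euclidean distance between estimated and true eigenvalues of $L^*$, $S^*$ and $\Sigma^*$. Their theory concerns matrix norms, and states that the log-det error bound is no larger than the Frobenius one. It leaves open whether a loss adapted to the eigenvalues can reduce the order of these three distances. We answer this by computing their minimax rates over all estimators.

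### 1.3 Contribution

Our main results are two lower bounds. They hold for Gaussian data with $3\le d\le p^\delta$, $\delta<1/2$ and $n\ge d^2\ln p$, when no minimum size is imposed on the non-zero entries.

The first shows that the spectrum of $S^*$ is as hard to estimate as $S^*$ in Frobenius norm, including the logarithm. The second shows that the single number $\lambda_1(S^*)$ is as hard to estimate as $S^*$ in spectral norm, which closes the gap of $\sqrt d$. For exactly sparse matrices with $d\ge3$, they imply the Frobenius and spectral norm lower bounds of Cai and Zhou (2012), throughout the parameter range of that paper. We also prove matching upper bounds for UNALCE, when a fixed number of factors have delocalized loadings and eigenvalues much larger than $p\sqrt{\ln p/n}$.

The argument of Cai and Zhou shows that each row, taken separately, leaves some uncertainty. For eigenvalues we need two priors that cannot be distinguished although they differ in a positive fraction of all rows. The likelihood does not factorize over rows, and $p$ may greatly exceed $n$. We split the difference between the two mixtures into signed pieces. In each piece, the part of the covariance held fixed is independent Gaussian noise, which can be removed.

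Several ingredients have earlier sources. Random supports with bounded column sums are used by Cai and Zhou (2012). Our parity priors are a discrete form of moment matching (Lepski et al., 1999; Cai and Low, 2011). Our hidden signs come from the censored block model (Abbe et al., 2014), and the sum over even subgraphs is the high temperature expansion used, for instance, by Aizenman et al. (1987). The entrywise argument for the upper bound is in the spirit of Netrapalli et al. (2014). Wang and Fan (2017) study the fluctuations of diverging spiked eigenvalues.

### 1.4 Paper structure

Section 2 gives the model and the lower bounds. Section 3 defines minimax rates, Section 4 constructs the priors, and Section 5 establishes optimality. Section 6 concludes. Appendices A and B contain the technical lemmas, and Appendix C contains the remaining proofs.

**Notation.** For a symmetric matrix $M$, $\lambda(M)$ is the vector of eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_p(M)$. Singular values $\sigma_i$ are also decreasing. We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, and $\|M\|_{2,\infty}$ is the largest Euclidean norm of a row. For vectors, $\|\cdot\|$ is the Euclidean norm. Limits are taken as $p\to\infty$, with $n$ and $d$ depending on $p$.

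## 2 Theoretical foundations

### 2.1 Model definition

We observe

$$x_l=Bf_l+\epsilon_l,\qquad l=1,\dots,n,$$

where all $f_l\sim N(0,I_r)$ and $\epsilon_l\sim N(0,S^*)$ are independent. Thus $x_l\sim N(0,\Sigma^*)$ with $\Sigma^*=L^*+S^*$ and $L^*=BB'$. We set $\Sigma_n=n^{-1}\sum_l x_lx_l'$, and denote by $P$ the orthogonal projector onto the range of $L^*$.

### 2.2 Factorial structure

Fix constants $r\ge1$, $\kappa\ge2r$, $1/2<\alpha_r\le\alpha_1\le1$ and $0<\delta<1/2$.

**Assumption 1.** $L^*$ has rank $r$, $\ p^{\alpha_r}\le\lambda_r(L^*)\le\lambda_1(L^*)\le2p^{\alpha_1}$, and $\max_iP_{ii}\le\kappa/p$.

**Assumption 2.** $\frac12I_p\preceq S^*\preceq2I_p$, and each row of $S^*$ has at most $d$ non-zero off-diagonal entries. We denote the set of such matrices by $\mathcal S_d$.

**Assumption 3.** $3\le d\le p^\delta$ and $n\ge d^2\ln p$.

The sample size condition says that the spectral norm rate $d\sqrt{\ln p/n}$ is at most one.

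**Assumption 4.** $p^{1-\alpha_r}\sqrt{\ln p/n}\to0$.

Assumption 4 is used only for upper bounds. For pervasive factors it reduces to $\ln p/n\to0$.

The parametrization by $\alpha_1,\alpha_r$ and $\delta$ follows Bernardi and Farnè (2022), whose consistency theorem has degree exponent at most $1/3$. Our class is not identical to theirs. We take Gaussian data and delocalized factors, we normalize $S^*$ through its eigenvalues rather than its trace, and we place no condition on its smallest non-zero entry.

### 2.3 Main results

In the next two theorems, $L^*$ is any positive semidefinite matrix of rank at most $r$. It may be zero, and it is known to the estimator.

**Theorem 2.1.** *Suppose that Assumption 3 holds, and let $M^*$ be either $S^*$ or $\Sigma^*$. There is $c=c(\delta)>0$ such that, for all large $p$ and every estimator $\hat\ell\in\mathbb R^p$,*

$$\sup_{S^*\in\mathcal S_d}\mathrm P\left(\frac1p\sum_{i>r}|\hat\ell_i-\lambda_i(M^*)|\ge c\sqrt{\frac{d\ln p}{n}}\right)\ge\frac13 .$$

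*In particular, $\sup_{S^*\in\mathcal S_d}\mathrm P\big(\|\hat\ell-\lambda(M^*)\|\ge c\sqrt{pd\ln p/n}\big)\ge1/3$.*

**Theorem 2.2.** *Suppose that Assumption 3 holds, and let $j\in\{1,p\}$. There is $c=c(\delta)>0$ such that, for all large $p$ and every estimator $\hat\ell\in\mathbb R$,*

$$\sup_{S^*\in\mathcal S_d}\mathrm P\left(|\hat\ell-\lambda_j(S^*)|\ge c\,d\sqrt{\frac{\ln p}{n}}\right)\ge\frac13 .$$

Theorem 2.1 bounds the average error over the spectrum, so it also applies to the Wasserstein distance between spectral distributions. Theorem 2.2 shows that the worst-case error at the edges is larger by a factor $\sqrt d$. When $L^*=0$, thresholding attains both rates.

## 3 Optimality definitions

Let $\Theta$ be the set of pairs $(L^*,S^*)$ satisfying Assumptions 1 and 2. Let $T=T(L^*,S^*)$ be a scalar or vector target.

**Definition 1.** An estimator $\hat T$ *attains the rate* $a_p$ if $\|\hat T-T\|/a_p$ is bounded in probability as $p\to\infty$, uniformly over $\Theta$.

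**Definition 2.** The sequence $a_p$ is the *minimax rate* for $T$ if some estimator attains it and, for some $c>0$ and all large $p$,

$$\inf_{\hat T}\sup_\Theta\mathrm P(\|\hat T-T\|\ge ca_p)\ge1/3 .$$

The infimum includes the estimators obtained from (1) with any loss and any data-driven thresholds. All $O_P$ statements below are uniform over $\Theta$.

## 4 Least favourable models

### 4.1 Bipartite residual components

Set

$$q=\lfloor p/2\rfloor,\qquad\theta=\frac{\sqrt{1-2\delta}}{68}\sqrt{\frac{\ln p}{n}},\qquad w=e^{16n\theta^2}=p^{(1-2\delta)/289}.$$

Under Assumption 3, for large $p$,

$$17d\theta\le\frac14,\qquad \frac{2wd^2}{q}\le p^{-(1-2\delta)/2}. \tag{2}$$

For a $q\times q$ matrix $W$, define

$$A(W)=\begin{pmatrix}0&W\\W'&0\end{pmatrix},$$

with a zero row and column appended if $p$ is odd. Call $W$ *admissible* if its entries lie in $\{0,\pm\theta\}$ and it has at most $d$ non-zeros in each row and column. Then $\|W\|_2\le d\theta$ and $I_p+A(W)\in\mathcal S_d$. The eigenvalues of $I_p+A(W)$ are $1\pm\sigma_i(W)$, together with $1$ if $p$ is odd.

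Let $\phi_W$ be the density of the sample when $S^*=I_p+A(W)$. For priors $\Pi_0,\Pi_1$ on admissible matrices, we write $g_j=\mathrm E_{\Pi_j}\phi_W$.

### 4.2 Parity priors

Put

$$h_0=\Big\lceil\frac{6}{1-2\delta}\Big\rceil,\quad h=\min(d,h_0),\quad b=\Big\lfloor\frac dh\Big\rfloor,\quad m=\Big\lfloor\frac{q}{4(1200h_0)^4}\Big\rfloor,\quad\gamma=\frac{\theta\sqrt d}{3h_0}.$$

A *design* assigns to each row $i\le m$ an ordered list of $h$ disjoint groups of $b$ columns. We write $J_i$ for their union, and require that no column lie in more than $d$ of the sets $J_i$.

Draw a design uniformly. Independently of it, draw independent labels $\omega_1,\dots,\omega_m\in\{0,1\}^h$. Under $\Pi_0$ each label is uniform among vectors of even weight $|\omega|$, and under $\Pi_1$ among vectors of odd weight. Row $i$ of $W$ equals $\theta$ on the groups selected by $\omega_i$. All other entries are zero.

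Row $i$ has norm $\theta\sqrt{b|\omega_i|}$. Since $b\ge d/(2h)$, any norm possible under $\Pi_0$ differs from any norm possible under $\Pi_1$ by at least

$$\frac{\theta\sqrt b}{2\sqrt h}\ge\gamma. \tag{3}$$

The next proposition shows that this difference is inherited by the spectrum but cannot be detected from the data.

**Proposition 4.1.** *Under Assumption 3, the parity priors satisfy:*

*(i) $\|g_0-g_1\|_{L^1}\to0$;*

*(ii) for large $p$, under either prior and with probability at least $0.99$,*

$$\sum_{i\le m}|\sigma_i(W)-a_i|\le m\gamma/4,$$

*where $a_1\ge\dots\ge a_m$ are the sorted norms of the first $m$ rows.*

### 4.3 Hidden signs

The parity priors move eigenvalues by order $\theta\sqrt d$. To move one by order $\theta d$, we align the signs of different rows.

Draw $G$ uniformly among the subgraphs of the complete bipartite graph $K_{q,q}$ with $N=\lfloor qd/4\rfloor$ edges and maximum degree at most $d$. For $s\in\{\pm1\}^G$, let $W_{G,s}$ have entries $\theta s_{ij}$ on $G$ and zero elsewhere. Under $\Pi_0$ the signs $s_{ij}$ are independent and uniform. Under $\Pi_1$ we set $s_{ij}=\xi_i\zeta_j$, for independent uniform vertex signs $\xi_i,\zeta_j$. We use these priors when $d\ge400\ln p$. For smaller $d$, a simpler pair is given in the proof.

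**Proposition 4.2.** *Under Assumption 3, there are priors on admissible matrices such that:*

*(i) $\|g_0-g_1\|_{L^1}\to0$;*

*(ii) $\Pi_0(\|W\|_2\le d\theta/10)\to1$, while $\Pi_1(\|W\|_2\ge d\theta/5)=1$ for large $p$.*

## 5 Minimax optimality

Let $(\hat L_A,\hat S_A)$ solve (1) with the Frobenius loss, and let $\hat P$ be the projector onto the range of $\hat L_A$. The UNALCE estimates are

$$\hat L_U=\hat L_A+\psi\hat P,\qquad\hat S_U=\hat S_A-\psi\,\mathrm{diag}(\hat P),\qquad\hat\Sigma_U=\hat L_U+\hat S_U .$$

**Theorem 5.1.** *Suppose that Assumptions 1–4 hold. Set $t=C\sqrt{\ln p/n}$ for a sufficiently large $C=C(\kappa)$, and take $\psi=3pt$ and $\rho=28\kappa t$. With probability tending to one, the solution is unique and $\hat L_U$ has rank $r$. Moreover:*

*(i) $\|\hat S_U-S^*\|_F=O_P(\sqrt{pd\ln p/n})$ and $\|\hat S_U-S^*\|_2=O_P(d\sqrt{\ln p/n})$;*

*(ii) $\|\lambda(\hat L_U)-\lambda(L^*)\|=O_P(p^{\alpha_1}/\sqrt n)$;*

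*(iii) $\|\lambda(\hat\Sigma_U)-\lambda(\Sigma^*)\|=O_P(p^{\alpha_1}/\sqrt n+\sqrt{pd\ln p/n})$.*

**Corollary 5.1.** *Under Assumptions 3 and 4, the minimax rates over $\Theta$ are as follows. The estimator of Theorem 5.1 attains all of them.*

| Target | Minimax rate |
|---|---|
| $\lambda(L^*)$ | $p^{\alpha_1}/\sqrt n$ |
| $\lambda(S^*)$ | $\sqrt{pd\ln p/n}$ |
| $\lambda(\Sigma^*)$ | $p^{\alpha_1}/\sqrt n+\sqrt{pd\ln p/n}$ |
| $\lambda_1(S^*)$ or $\lambda_p(S^*)$ | $d\sqrt{\ln p/n}$ |

**Remark 1.** The first three rows are the eigenvalue criteria of Bernardi and Farnè (2022, Section F). Over $\Theta$, replacing the Frobenius loss by the log-det loss, or by any other, can improve their worst-case values by at most a constant factor.

**Remark 2.** Let $d\asymp p^\delta$. For light tails, Corollary 5.1 of Bernardi and Farnè gives the order $p^\delta\sqrt{\ln p/n}$ for the residual error in spectral norm. Over our class this order cannot be improved even for one extreme eigenvalue. Their Theorem 5.2 gives the order $p^{\alpha_1+\delta}\sqrt{\ln p/n}$ for the latent component, which exceeds the optimal rate for its eigenvalues by $p^\delta\sqrt{\ln p}$. For the overall spectrum, the residual term dominates exactly when $\alpha_1\le(1+\delta)/2$.

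**Remark 3.** Theorem 2.2 fails at $\delta=1/2$. If $L^*=0$, $d\asymp\sqrt p$ and $n\ge d^2\ln p$, the sample eigenvalues have error $O_P(\sqrt{p/n})$, which is of smaller order than $d\sqrt{\ln p/n}$.

**Remark 4.** Our least favourable matrices have unit diagonal, and their other non-zero entries all have modulus $\theta$. The lower bounds therefore survive a minimum entry condition of order $\sqrt{\ln p/n}$ with a small constant. We make no claim for the subclass in which that constant is large enough for exact support recovery.

## 6 Conclusions

For Gaussian data under Assumption 3, estimating the eigenvalues of a sparse covariance matrix is as hard, in rate, as estimating the matrix. This contrasts with the unstructured model, where the spectrum is strictly easier. With delocalized and sufficiently strong factors, the Frobenius loss followed by unshrinkage is already rate optimal for all three spectra. It remains open to find the sharp constants, and the rate for the whole spectrum when $d\ge\sqrt p$.

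## A Mixtures of Gaussian distributions

Throughout this appendix Assumption 3 holds and $p$ is large. For matrices of equal size with spectral norms below $1/2$, define

$$K(W,\tilde W)=\det(I-4W'\tilde W)^{-n}.$$

The first lemma removes a common part of the covariance from a signed mixture.

**Lemma A.1.** *Let $V$ and finitely many $W_j$ be $q\times q$ matrices with spectral norms below $1/2$. For all real numbers $c_j$,*

$$\Big\|\sum_jc_j\phi_{V+W_j}\Big\|_{L^1}^2\le\sum_{j,l}c_jc_lK(W_j,W_l).$$

**Proof.** Write

$$L^*+I_p+A(V+W)=\big[\tfrac12I_p+A(W)\big]+\big[L^*+\tfrac12I_p+A(V)\big].$$

Both brackets are positive definite. Let $\varphi_W$ be the density of $n$ independent centred Gaussian vectors whose covariance is the first bracket. Then $\phi_{V+W}$ is the convolution of $\varphi_W$ with a probability density that does not depend on $W$. Convolution does not increase the $L^1$ norm. By the Cauchy–Schwarz inequality, the left side of the claim is therefore at most $\int(\sum_jc_j\varphi_{W_j})^2/\varphi_0$.

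Put $X=2A(W)$ and $\tilde X=2A(\tilde W)$. The matrix $(I+X)^{-1}+(I+\tilde X)^{-1}-I$ is positive definite, since each inverse exceeds $I/2$. Gaussian integration gives

$$\int\frac{\varphi_W\varphi_{\tilde W}}{\varphi_0}=\det\Big((I+X)\big[(I+X)^{-1}+(I+\tilde X)^{-1}-I\big](I+\tilde X)\Big)^{-n/2}=\det(I-X\tilde X)^{-n/2}.$$

The matrix $X\tilde X$ is block diagonal, with blocks $4W\tilde W'$ and $4W'\tilde W$. These have the same eigenvalues, so the integral equals $K(W,\tilde W)$. ∎

The second lemma bounds the mean of $K$ by exposing one row at a time.

**Lemma A.2.** *Let $W,\tilde W$ be independent random $u\times v$ matrices with entries in $\{0,\theta\}$ and at most $17d$ non-zeros in each row and column. Suppose that in each matrix the support $J_i$ of row $i$ satisfies*

$$\mathrm P(F\subseteq J_i\mid\text{rows }1,\dots,i-1)\le y^{|F|}$$

*for all $i$ and all sets $F$ of columns. Then $\mathrm EK(W,\tilde W)\le\exp(wy^2uv)$.*

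**Proof.** Let $\beta_i'$ and $\tilde\beta_i'$ be the rows, and put $M_i=4\sum_{l\le i}\beta_l\tilde\beta_l'$. By (2), the row and column sums of $M_i$ are at most $4(17d\theta)^2\le1/4$. Hence $R=(I-M_{i-1})^{-1}$ is entrywise non-negative, with row and column sums at most $4/3$. By the matrix determinant lemma,

$$\det(I-M_i)=(1-z)\det(I-M_{i-1}),\qquad z=4\tilde\beta_i'R\beta_i\in[0,1/3].$$

Moreover, $(1-z)^{-n}\le e^{2nz}=w^{\mathbf 1_{\tilde J_i}'(R/2)\mathbf 1_{J_i}}$.

Condition on the first $i-1$ rows of both matrices. This fixes $R$ and leaves $J_i,\tilde J_i$ independent. A non-negative square matrix with row and column sums at most one is a convex combination of partial permutation matrices (Mirsky, 1959). By convexity, it suffices to treat the case where $R/2$ is replaced by such a matrix, with ones at positions $(j,\pi(j))$. Expanding the product gives

$$\mathrm E\prod_j\Big(1+(w-1)\mathbb 1\{j\in\tilde J_i,\ \pi(j)\in J_i\}\Big)\le(1+wy^2)^v\le e^{wy^2v}.$$

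Thus each row multiplies $\mathrm E\det(I-M_i)^{-n}$ by at most $e^{wy^2v}$. ∎

Call a graph *even* if all its degrees are even. Let $\mathcal H_k$ be the set of even subgraphs of $K_{q,q}$ with $k$ edges and maximum degree at most $d$. Write $s_H=\prod_{e\in H}s_e$. For independent uniform signs $s,\tilde s$, define

$$Q(H,\tilde H)=\mathrm E\big[s_H\tilde s_{\tilde H}K(W_{H,s},W_{\tilde H,\tilde s})\big],\qquad Q_k=\sum_{H,\tilde H\in\mathcal H_k}Q(H,\tilde H).$$

**Lemma A.3.** *Every term $Q(H,\tilde H)$ is non-negative, and $\sum_{k\ge1}(d/q)^kQ_k^{1/2}\to0$.*

**Proof.** *Step 1: positivity.* The identity

$$K(W,\tilde W)=\exp\Big(n\sum_{j\ge1}\frac{4^j}{j}\mathrm{tr}\,(W'\tilde W)^j\Big)$$

expresses $K$ as a power series in the entries with non-negative coefficients. By (2), it converges absolutely when the entries are bounded by $\theta$ and the degrees by $17d$.

Let $\tau(H,\tilde H)$ be the sum of the terms that involve exactly the entries of $W$ indexed by $H$ and the entries of $\tilde W$ indexed by $\tilde H$, with all these entries set to $\theta$. Averaging over signs retains the terms in which every such entry has odd exponent. Hence

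$$0\le Q(H,\tilde H)\le\tau(H,\tilde H).$$

Each monomial of $\mathrm{tr}\,(W'\tilde W)^j$ uses the same rows and the same columns in $W$ as in $\tilde W$. So $\tau(H,\tilde H)=0$ unless $H$ and $\tilde H$ have the same non-isolated vertices.

If $\mathcal H_k$ is non-empty and $k\ge1$, then $k$ is even and $k\ge4$. Its members have at most $v=\min(k/2,q)$ non-isolated vertices on each side. By symmetry,

$$Q_k\le\binom qv^2T_k\le\Big(\frac{eq}{v}\Big)^kT_k, \tag{4}$$

where $T_k$ is the sum of $\tau(H,\tilde H)$ over pairs in $\mathcal H_k$ contained in one fixed copy of $K_{v,v}$.

*Step 2: an auxiliary random graph.* Put $a=\min(\sqrt{k/w},8d)$ and $y=a/v$. We have $y\le1$, because $\sqrt k\le k/2$ and $8d\le q$. Scan the edges of $K_{v,v}$ row by row, and propose each independently with probability $y$. Accept a proposed edge unless one of its endpoints already has degree $17d$.

A given $H\in\mathcal H_k$ inside $K_{v,v}$ is accepted entirely if two events occur:

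- all its edges are proposed;
- each of its at most $k$ non-isolated vertices has at most $16d$ proposed edges outside $H$.

These events are independent, and the first has probability $y^k$. By Markov's inequality, each vertex condition in the second has probability at least $1/2$. Decreasing events are positively correlated under a product measure (Harris, 1960). Therefore $H$ is accepted with probability at least $(y/2)^k$.

Take two independent copies of the accepted graph, with edge weights $\theta$. Their kernel $K$ is the sum of $\tau$ over all pairs of subgraphs, and they satisfy the conditions of Lemma A.2. Thus

$$(y/2)^{2k}T_k\le\mathrm EK\le e^{wa^2}\le e^k. \tag{5}$$

*Step 3: summation.* By (4) and (5),

$$(d/q)^{2k}Q_k\le\Big(\frac{4e^2d^2v}{qa^2}\Big)^k .$$

If $k\le64wd^2$, then $a^2=k/w$ and $v\le k/2$, so the base is at most $2e^2wd^2/q$. Otherwise $a=8d$ and $v\le q$, so the base is at most $e^2/16$. Consequently

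$$\sum_{k\ge1}(d/q)^kQ_k^{1/2}\le\sum_{k\ge4}\Big(\frac{2e^2wd^2}{q}\Big)^{k/2}+\sum_{k>64wd^2}\Big(\frac e4\Big)^k .$$

The first sum tends to zero by (2), and the second because $w\to\infty$. ∎

## B Deterministic guarantees for the Frobenius loss

**Lemma B.1.** *Suppose that Assumptions 1 and 2 hold, and that for some $t>0$*

$$\|\Sigma_n-\Sigma^*\|_\infty\le t,\qquad\lambda_r(L^*)\ge6pt,\qquad p\ge(56\kappa)^2(d+1).$$

*Then (1), with the Frobenius loss, $\psi=3pt$ and $\rho=28\kappa t$, has a unique solution. The matrix $\hat L_U$ has rank $r$ and is a best rank $r$ approximation of $\Sigma_n-\hat S_A$ in spectral norm. Both $\hat S_A-S^*$ and $\hat S_U-S^*$ vanish outside the support of $S^*$ and have entries bounded by $68\kappa t$.*

**Proof.** Put $\nu=2pt$ and $\iota=\sqrt{\kappa/p}$, so that $\|P\|_{2,\infty}\le\iota$. Let $\mathcal C$ be the compact convex set of symmetric matrices $S$ that vanish outside the support of $S^*$ and satisfy $\|S-S^*\|_\infty\le2\rho$.

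For $S\in\mathcal C$, write $M=\Sigma_n-S=L^*+\Delta$. Each row of $\Delta$ has norm at most $\sqrt p\,t+2\rho\sqrt{d+1}\le2\sqrt p\,t$. Hence

$$\|\Delta\|_2\le\nu,\qquad\|\Delta\|_{2,\infty}\le\iota\nu .$$

By Weyl's inequality, $M$ has $r$ eigenvalues of size at least $2\nu$, and the others lie in $[-\nu,\nu]$. Let $\hat P$ project onto the first $r$ eigenvectors. The minimizer of (1) in $L$ soft-thresholds the eigenvalues of $M$ at $\psi=3\nu/2$, so it equals $L(S)=\hat PM-\psi\hat P$.

Let $M^+$ be the pseudo-inverse of $\hat PM$. Then $\|M^+\|_2\le1/(2\nu)$ and $\hat P=L^*M^++\Delta M^+$. Since $L^*=PL^*$, we obtain

$$\|L^*M^+\|_2\le3/2,\qquad\|\hat P\|_{2,\infty}\le2\iota .$$

The matrix $D=(I-\hat P)L^*=(I-\hat P)(M-\Delta)$ satisfies $\|D\|_2\le2\nu$ and

$$D=PD-(I-P)\Delta M^+L^*.$$

Therefore $\|D\|_{2,\infty}\le2\iota\nu+\frac32\cdot2\iota\nu=5\iota\nu$. As $D=DP$, it follows that $\|D\|_\infty\le5\iota^2\nu$. From $L(S)-L^*=\hat P\Delta-D-\psi\hat P$ we get

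$$\|L(S)-L^*\|_\infty\le(2+5+6)\iota^2\nu=26\kappa t,$$

and hence

$$\|\Sigma_n-L(S)-S^*\|_\infty\le27\kappa t<\rho. \tag{6}$$

The minimizer of (1) in the sparse argument soft-thresholds the entries of $\Sigma_n-L(S)$ at $\rho$. By (6), it lies in $\mathcal C$. We have thus defined a continuous map from $\mathcal C$ to itself, which has a fixed point $\hat S_A$ by Brouwer's theorem. The pair $(L(\hat S_A),\hat S_A)$ satisfies both subgradient conditions, so it solves the convex problem (1). The stated properties follow from $\hat L_U=\hat PM$, $2\rho=56\kappa t$ and $\psi\|\hat P\|_\infty\le12\kappa t$.

It remains to prove uniqueness. The loss is strictly convex, so all solutions share the residual

$$\Sigma_n-L-S=\psi\hat P+(I-\hat P)M .$$

By (6), its entries outside the support of $S^*$ are smaller than $\rho$ in modulus. Also $\|(I-\hat P)M\|_2<\psi$. The subgradient conditions therefore force every solution to have $S$ supported within the support of $S^*$, and $L=\hat PL\hat P$. The difference $X$ of two latent solutions is then row sparse and equals $\hat PX\hat P$. This gives

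$$\|X\|_\infty\le4\iota^2\|X\|_2\le4\iota^2(d+1)\|X\|_\infty .$$

Since $4\iota^2(d+1)<1$, we conclude that $X=0$. ∎

## C Proofs of propositions, theorems and corollaries

### Proof of Proposition 4.1

Given the groups of all rows other than $i$, at most $m\le q/2$ columns have been used $d$ times. In particular, designs exist, since they can be built row by row. Conditionally on the other rows, the list for row $i$ is uniform among lists of groups drawn from the remaining columns. Hence

$$\mathrm P(F\subseteq J_i\mid\text{groups and labels of the other rows})\le(2d/q)^{|F|}. \tag{7}$$

*(i)* Let $g^{(i)}$ be the mixture in which rows $1,\dots,i$ have odd labels and the other rows have even labels. Then $g^{(0)}=g_0$ and $g^{(m)}=g_1$.

To compare $g^{(i-1)}$ and $g^{(i)}$, condition on the groups and labels of the other rows. These have the same law in both mixtures, and they form a matrix $V$. The conditional difference of the mixtures is

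$$2\,\mathrm E\big[(-1)^{|\omega|}\phi_{V+e_i\beta'}\big],$$

where $\omega$ is now uniform on $\{0,1\}^h$, $e_i$ is the $i$th basis vector, and $\beta'$ is the resulting row $i$. By Lemma A.1, its squared $L^1$ norm is at most

$$4\,\mathrm E\big[(-1)^{|\omega|+|\tilde\omega|}(1-4\beta'\tilde\beta)^{-n}\big], \tag{8}$$

where tildes denote a conditionally independent copy.

Let $Z=|J_i\cap\tilde J_i|$. If $Z<h$, one of the $h$ groups of $J_i$ misses $\tilde J_i$. Then $\beta'\tilde\beta$ does not depend on the corresponding coordinate of $\omega$, and the average over that coordinate is zero. In all cases, $(1-4\beta'\tilde\beta)^{-n}\le e^{8n\theta^2Z}\le w^Z$. By (7),

$$\mathrm P(Z=j)\le\binom dj(2d/q)^j\le(2d^2/q)^j .$$

So (8) is at most $4\sum_{j\ge h}(2wd^2/q)^j\le8(2wd^2/q)^h$. Averaging over the conditioning and summing over $i$,

$$\|g_0-g_1\|_{L^1}\le\sqrt8\,p\,(2wd^2/q)^{h/2}.$$

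If $h=h_0$, this is $O(p^{-1/2})$ by (2). Otherwise $3\le h=d<h_0$, and the bound is $O(w^{3/2}p^{-1/2})=o(1)$.

*(ii)* Let $\Gamma$ be the off-diagonal part of the Gram matrix of the first $m$ rows. Then $|\Gamma_{il}|\le\theta^2|J_i\cap J_l|$. By (7),

$$\mathrm E|J_i\cap J_l|^2\le2d^2/q+(2d^2/q)^2\le4d^2/q,$$

so $\mathrm E\|\Gamma\|_F^2\le4\theta^4m^2d^2/q$. The Hölder and Hoffman–Wielandt inequalities give

$$\sum_{i\le m}|\sigma_i-a_i|\le\sum_{i\le m}|\sigma_i^2-a_i^2|^{1/2}\le m^{3/4}\|\Gamma\|_F^{1/2}.$$

By Jensen's inequality and the choice of $m$, the mean of the right side is at most

$$m\theta\sqrt d\,(4m/q)^{1/4}\le m\gamma/400 .$$

Markov's inequality completes the proof. ∎

### Proof of Proposition 4.2

*Case $d\ge400\ln p$.* We use the priors of Section 4.3. Let $Z_j$ count the subgraphs of $K_{q,q}$ with $j$ edges and maximum degree at most $d$. For $j<N$, such a graph has at most $q/4$ vertices of degree $d$ on each side. An edge can therefore be added in at least $9q^2/16-N\ge q^2/4$ ways. Double counting gives $(j+1)Z_{j+1}\ge Z_jq^2/4$, and hence

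$$Z_{N-k}/Z_N\le(4N/q^2)^k\le(d/q)^k. \tag{9}$$

Given $G$, the likelihood ratio of the signs under $\Pi_1$ relative to $\Pi_0$ is

$$\mathrm E_{\xi,\zeta}\prod_{(i,j)\in G}(1+s_{ij}\xi_i\zeta_j)=\sum_{H\subseteq G,\ H\text{ even}}s_H .$$

The empty graph contributes $g_0$ to $g_1$. Grouping the other terms by $k=|H|$ and $G_0=G\setminus H$, we obtain

$$g_1-g_0=\frac1{Z_N}\sum_{k=1}^N\ \sum_{G_0}\mathrm E_{s^0}\Big[\sum_H\mathrm E_s\,s_H\,\phi_{W_{G_0,s^0}+W_{H,s}}\Big].$$

Here $G_0$ ranges over the $Z_{N-k}$ graphs with $N-k$ edges and maximum degree at most $d$. The signs $s^0$ and $s$ are uniform. The inner sum is over those $H\in\mathcal H_k$ that are disjoint from $G_0$ and keep all degrees of $G_0\cup H$ at most $d$.

Apply Lemma A.1 with $V=W_{G_0,s^0}$. The squared $L^1$ norm of the bracket is at most the sum of $Q(H,\tilde H)$ over pairs of such graphs. The terms are non-negative, so this sum is at most $Q_k$. By (9) and Lemma A.3,

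$$\|g_1-g_0\|_{L^1}\le\sum_{k\ge1}(d/q)^kQ_k^{1/2}\to0 .$$

Under $\Pi_1$, we have $\|W\|_2\ge\xi'W\zeta/q=\theta N/q\ge d\theta/5$. Under $\Pi_0$, we use the following inequality of Tropp (2012). For fixed symmetric $p\times p$ matrices $A_e$ and independent uniform signs,

$$\mathrm P\Big(\lambda_1\Big(\sum_es_eA_e\Big)\ge x\Big)\le p\exp\Big(-\frac{x^2}{2\|\sum_eA_e^2\|_2}\Big).$$

Given $G$, the matrix $A(W)$ is such a sum over the edges, with $\|\sum_eA_e^2\|_2\le d\theta^2$. Hence $\Pi_0(\|W\|_2\ge d\theta/10)\le pe^{-d/200}\le1/p$.

*Case $d<400\ln p$.* Let $\Pi_0$ be the point mass at $W=0$, and put $v=\lceil wd^2\rceil=o(\sqrt p)$. Under $\Pi_1$, choose a uniform set $\mathcal I$ of $v$ rows and fill them in increasing order. Each receives the value $\theta$ in $\lfloor d/2\rfloor$ positions. These are chosen uniformly among those of the first $v$ columns that have so far been used fewer than $d$ times. At least $v/2$ such columns are always available.

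The matrix is admissible. Testing it on constant unit vectors over its $v\times v$ block gives $\|W\|_2\ge\theta\lfloor d/2\rfloor\ge d\theta/3$.

For two independent copies, $W'\tilde W$ depends only on the rows in $\mathcal I\cap\tilde{\mathcal I}$. Conditionally on $\mathcal I$ and $\tilde{\mathcal I}$, Lemma A.2 applies to these rows with $y=d/v$. Since $wy^2v\le1$,

$$\mathrm EK(W,\tilde W)\le\mathrm E\,e^{|\mathcal I\cap\tilde{\mathcal I}|}\le\big(1+(e-1)v/q\big)^v\to1 .$$

Finally $K(W,0)=1$, so Lemma A.1 gives $\|g_1-g_0\|_{L^1}^2\le\mathrm EK(W,\tilde W)-1\to0$. ∎

### Proof of Theorem 2.1

We use the parity priors. Define

$$\mathcal N=\{1+\theta\sqrt{bj}:0\le j\le h,\ j\text{ even}\},\qquad\Phi(x)=\sum_{i=r+1}^m\mathrm{dist}(x_i,\mathcal N).$$

Then $|\Phi(x)-\Phi(x')|\le\sum_{i>r}|x_i-x_i'|$. For $i\le m$ we have $\lambda_i(S^*)=1+\sigma_i(W)$. By (3) and Proposition 4.1(ii), each of the following holds with probability at least $0.99$:

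$$\Phi(\lambda(S^*))\le m\gamma/4\ \text{ under }\Pi_0,\qquad\Phi(\lambda(S^*))\ge(m-r)\gamma-m\gamma/4\ \text{ under }\Pi_1 .$$

For $i>r$, interlacing gives $\lambda_i(S^*)\le\lambda_i(\Sigma^*)\le\lambda_{i-r}(S^*)$. Summing and telescoping,

$$\sum_{i>r}|\lambda_i(\Sigma^*)-\lambda_i(S^*)|\le2rd\theta=o(m\gamma).$$

So for large $p$ and either choice of $M^*$, with probability at least $0.99$, the value $\Phi(\lambda(M^*))$ is at most $m\gamma/3$ under $\Pi_0$ and at least $2m\gamma/3$ under $\Pi_1$.

Given an estimator $\hat\ell$, put

$$\pi^*=\sup_{S^*\in\mathcal S_d}\mathrm P\Big(\sum_{i>r}|\hat\ell_i-\lambda_i(M^*)|\ge m\gamma/6\Big).$$

The test that selects $\Pi_1$ when $\Phi(\hat\ell)>m\gamma/2$ has total error probability at most $2\pi^*+0.02$. Every test has total error at least $1-\frac12\|g_0-g_1\|_{L^1}$, which tends to one by Proposition 4.1(i). Hence $\pi^*\ge1/3$ for large $p$.

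The first claim follows because $m\gamma/6\ge c(\delta)\,p\sqrt{d\ln p/n}$. The second follows from the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 2.2

Under the priors of Proposition 4.2,

$$\lambda_1(S^*)-1=1-\lambda_p(S^*)=\|W\|_2 .$$

Select $\Pi_1$ when $|\hat\ell-1|>3d\theta/20$. Outside an event of vanishing probability, this test is correct whenever $|\hat\ell-\lambda_j(S^*)|<d\theta/20$. Since $\|g_0-g_1\|_{L^1}\to0$,

$$\sup_{S^*\in\mathcal S_d}\mathrm P\big(|\hat\ell-\lambda_j(S^*)|\ge d\theta/20\big)\ge1/2-o(1).\qquad∎$$

### Proof of Theorem 5.1

Assumptions 1 and 2 give $\Sigma^*_{ii}\le2\kappa+2$, and Assumption 4 gives $\ln p/n\to0$. By Bernstein's inequality and a union bound, $\|\Sigma_n-\Sigma^*\|_\infty\le t$ with probability tending to one when $C$ is large. The other conditions of Lemma B.1 hold for large $p$ by Assumptions 3 and 4. The lemma gives uniqueness and the rank. It also gives (i), since $\hat S_U-S^*$ has at most $d+1$ non-zeros per row.

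*Reduction to perturbed loadings.* Write $L^*=U\Lambda U'$ with $U'U=I_r$. Without loss of generality, $B=U\Lambda^{1/2}$. Let $F$ and $\mathcal E$ have rows $f_l'$ and $\epsilon_l'$, and put

$$\Xi=\mathcal E'F(F'F)^{-1/2},\qquad\tilde B=B(F'F/n)^{1/2}+\Xi/\sqrt n,\qquad\tilde L=\tilde B\tilde B'.$$

The $r$ columns of $\Xi$ are independent $N(0,S^*)$ vectors. Thus $\|\Xi\|_F^2=O_P(p)$ and $\|U'\Xi\|_F=O_P(1)$. Expanding the products gives

$$\Sigma_n=\tilde L+\mathcal E'\mathcal E/n-\Xi\Xi'/n .$$

Since $\|S^*\|_2\le2$, we have $\|\mathcal E'\mathcal E/n-S^*\|_2=O_P(\sqrt{p/n}+p/n)$ (Vershynin, 2018, Theorem 4.7.1). Therefore

$$\|\Sigma_n-\hat S_A-\tilde L\|_2=O_P\big(\sqrt{p/n}+p/n+dt\big)=O_P(p^{\alpha_1}/\sqrt n).$$

The last step uses $\delta<1/2<\alpha_1$ and $p/\sqrt n=o(p^{\alpha_r})$. Now $\tilde L$ has rank at most $r$, and $\hat L_U$ is a best rank $r$ approximation of $\Sigma_n-\hat S_A$. Hence

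$$\|\hat L_U-\tilde L\|_F\le2\sqrt{2r}\,\|\Sigma_n-\hat S_A-\tilde L\|_2=O_P(p^{\alpha_1}/\sqrt n). \tag{10}$$

*Removing the error in the eigenvectors.* The $r\times r$ matrix $T=U'\tilde B$ equals $\Lambda^{1/2}(I_r+O_P(n^{-1/2}))$. It follows that

$$\|TT'-\Lambda\|_2=O_P(p^{\alpha_1}/\sqrt n),\qquad\|T^{-1}\|_2^2=O_P(p^{-\alpha_r}).$$

Set $Y=(I-P)\Xi T^{-1}/\sqrt n$. Then $\tilde B=(U+Y)T$, $U'Y=0$, and by Assumption 4

$$\|Y\|_F^2=O_P(p^{1-\alpha_r}/n)=O_P(n^{-1/2}).$$

The matrix $R=\exp(UY'-YU')$ is orthogonal and satisfies $\|R-I\|_F\le2\|Y\|_F$. The identity

$$(I+UY'-YU')(U+Y)=U+UY'Y$$

shows that $\|R(U+Y)-U\|_F=O(\|Y\|_F^2)$ when $\|Y\|_F\le1$. Consequently

$$\|R\tilde LR'-L^*\|_F=O_P(p^{\alpha_1}/\sqrt n),\qquad\|RS^*R'-S^*\|_F\le8\|Y\|_F=O_P(\sqrt{p/n}).$$

Together with (10) and (i), these bounds give

$$\|R\hat L_UR'-L^*\|_F=O_P\Big(\frac{p^{\alpha_1}}{\sqrt n}\Big),\qquad\|R\hat\Sigma_UR'-\Sigma^*\|_F=O_P\Big(\frac{p^{\alpha_1}}{\sqrt n}+\sqrt{\frac{pd\ln p}{n}}\Big).$$

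Conjugation by $R$ preserves eigenvalues, so the Hoffman–Wielandt inequality yields (ii) and (iii). ∎

### Proof of Corollary 5.1

The upper bounds follow from Theorem 5.1 and the Hoffman–Wielandt and Weyl inequalities.

For the lower bounds, let the columns $u_1,\dots,u_r$ of $U$ be normalized indicators of disjoint sets of $\lfloor p/r\rfloor$ coordinates. Since $\kappa\ge2r$, the matrix $L_0=p^{\alpha_1}UU'$ satisfies Assumption 1. Theorems 2.1 and 2.2 with $L^*=L_0$ give all the terms that involve $d$.

For the remaining term, take $S^*=I_p$ and compare $L_0$ with

$$L_1=L_0+\frac{p^{\alpha_1}}{2\sqrt n}u_1u_1',$$

which also satisfies Assumption 1. The two distributions differ only in the variance along $u_1$, by a factor $1+x$ with $0\le x\le1/(2\sqrt n)$. The Kullback–Leibler divergence between the samples is $\frac n2(x-\ln(1+x))\le1/16$. By Pinsker's inequality, their total variation distance is below $1/3$.

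The largest eigenvalues of both $L^*$ and $\Sigma^*$ differ by $p^{\alpha_1}/(2\sqrt n)$ between the two models. Every estimator therefore errs by at least $p^{\alpha_1}/(4\sqrt n)$, with probability at least $1/3$, under one of them. For $\lambda(\Sigma^*)$, the larger of the two lower bounds is at least half their sum. ∎
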